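# Nonparametric PARAFAC2: Three Subjects with Shared Dynamics Generically Identify a Temporal Causal Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Irregular tensor decomposition has recently been combined with dynamic Bayesian networks to learn latent phenotypes and the causal links among them. Such a network is meaningful only if the data determine the phenotypes. We study this question in a nonparametric form of PARAFAC2. All subjects share an unknown latent transition law, each subject distorts each phenotype by an unknown increasing curve, and the result is observed without noise through an unknown continuous embedding.

We prove that the laws of consecutive visits of **three subjects identify any number of phenotypes**, up to order and monotone transformations. The theorem has two hypotheses, both on the true model only. The curves must be continuously differentiable and asymptotically affine, with gains and offsets outside a null set. The transition law must have no symmetry other than sign changes, which we prove is generic on every graph in which each phenotype meets a lagged edge. Contemporaneous effects may be dense, and no interventions are used.

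With two or more phenotypes, two subjects never suffice in this model class. For smooth mixing and the pure rescalings of classical PARAFAC2, the same condition on the transition law gives an exact identifiability criterion. For independent log-normal scales, this criterion has a sharp threshold at half as many subjects as phenotypes.

## 1 Introduction

Causal representation learning (CRL) seeks hidden variables, and the causal graph among them, from indirect measurements. In electronic health records, the hidden variables are phenotypes such as kidney disease or heart failure. The data form an irregular tensor, with one slice per patient and a different number of visits in each slice.

Chen, Zhao, Reisi Gahrooei and Yue [1] proposed CaRTeD for such data. It couples the PARAFAC2 decomposition with a dynamic Bayesian network (DBN) common to all patients. Their theory concerns the convergence of the fitting algorithm, and they list nonlinear relationships and hidden confounding as future work. A more basic question comes first. *Do shared dynamics, together with patient-specific expression of each phenotype, determine the phenotypes?* If they do not, two perfect fits can report different causal networks.

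We show that, generically, these two ingredients suffice even when the loadings, the dynamics and the patient effects are all nonlinear. The number of patients required does not depend on the number $R$ of phenotypes.

**Research Gaps and Our Contributions.** Uniqueness results for PARAFAC2 rely on linear mixing. Results for nonlinear temporal CRL with contemporaneous effects typically rely on interventions or sparsity. Our contributions, all at the level of population laws, are as follows.

- **Three subjects suffice** (Theorem 2). We assume rigid dynamics, meaning no symmetry beyond sign changes, and asymptotically affine subject curves with generic gains and offsets. Competing models need not satisfy either assumption.
- **Three is optimal, and memory is essential** (Theorem 3). For $R\ge2$, two subjects never suffice under continuous mixing. For smooth models with independent visits, even $R-1$ subjects never suffice.
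- **Rigidity is generic** (Theorem 4). This holds for nonparametric mechanisms when each phenotype meets a lagged edge. It also holds for the linear dynamics of [1] when each phenotype depends on its own previous value.
- **Pure rescaling has an exact criterion** (Theorem 5). With smooth mixing and rigid dynamics, identifiability is equivalent to a convexity condition and a nonresonance condition on the log-scales.

**Literature Review:** Three lines of work are relevant: uniqueness of PARAFAC2, CRL from several environments, and temporal CRL.

PARAFAC2 is due to Harshman [2], and its uniqueness was studied in [3, 4]. Xu et al. [5] recently identified dependent components from rescaled domains. These results assume linear mixing and linear subject effects.

Under nonlinear mixing, a single distribution does not identify even independent components [6]. The standard auxiliary-variable theorem uses $2R+1$ environments and conditional independence [7]. Von Kügelgen et al. [8] treat shifts of a Gaussian latent vector, with at least $R+1$ environments. Recent work needs only logarithmically many interventional environments [9, 10].

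For time series with contemporaneous effects, iCITRIS [11] uses interventions with known targets, and IDOL [12] uses sparsity. The iCReN framework [13] combines changes in the transition noise with bounds on the number of learned edges. Wang et al. [14] need only two regimes, but they work in continuous time and require diagonal diffusion matrices. These models are not nested in ours. Table 1 compares the assumptions.

The closest idea is that of Ahuja, Hartford and Bengio [15], who describe the ambiguity of a representation through the symmetries of its mechanisms. Our Lemma 1 applies their principle. Their results for affine mechanisms use at least $R+1$ offsets. The new step here is that two noncommuting nonlinear maps already determine all $R$ coordinates.

Several tools are classical. We use the Abel coordinate of Lévy and Szekeres [16], and we obtain flows as limits of conjugates as in Nakai [17]. The argument on invariant orderings comes from decision theory and social choice [18, 19]. Theorem 5 uses the argument of Sternberg and Kopell for maps commuting with a contraction [20, 21].

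**Table 1.** The most closely related identifiability results.

| | Mixing | Dependence within a visit | Source of identification |
|---|---|---|---|
| [3–5] | linear | allowed | rescaled slices |
| iCITRIS [11] | smooth | allowed | known interventions |
| IDOL [12], iCReN [13] | smooth | allowed | variability and sparsity |
| Wang et al. [14] | smooth | diagonal diffusion | two continuous-time regimes |
| This paper | continuous | allowed | three subjects with shared rigid dynamics |

## 2 Problem Formulation

This section defines the observation model, the latent network and the class of subject curves. A map of $\mathbb R^R$ is *coordinatewise* if its $i$-th output depends only on its $i$-th input. We write composition as juxtaposition.

### 2.1 Nonparametric PARAFAC2

PARAFAC2 writes the $k$-th slice as $X_k=U_kS_kV^\top$, with $S_k$ diagonal and $U_k^\top U_k$ independent of $k$. Visit $t$ of subject $k$ is therefore $x_k^{(t)}=VS_ku_k^{(t)}$. We replace this by

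$$x_k^{(t)}=f\big(g_k(u_k^{(t)})\big),\qquad k=1,\dots,K. \tag{1}$$

A *model* $\mathcal M=(f,\{g_k\},\kappa)$ has three parts.

1. The *mixing map* $f:\mathbb R^R\to\mathbb R^J$ is a homeomorphism onto its image.
2. Each *calibration* $g_k$ is coordinatewise, and its components $g_{k,i}$ are increasing homeomorphisms of $\mathbb R$.
3. Each process $u_k$ is Markov of order $P$, with a *kernel* $\kappa$ common to all subjects. The kernel has full support and is weakly continuous in the history. The law of the first $P$ states has full support and may depend on $k$.

Two models are *equivalent* if their mixing maps have the same image and, for every $k$, they give the same law to the first $P+1$ visits. When both images are closed, the first requirement follows from the second. A subject can be one long stationary ergodic record, or a cohort of short records that share a calibration.

For equivalent models, $h=f'^{-1}f$ is a homeomorphism, so the latent dimensions agree.

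**Definition 1 (Identifiability).** A model is *identifiable* if, for every equivalent model, there are a permutation $\pi$ and monotone homeomorphisms $\eta_j$ of $\mathbb R$ such that $h(z)_j=\eta_j(z_{\pi(j)})$ for all $j$.

### 2.2 Dynamic Bayesian Network and Rigidity

A *dynamic graph* consists of an acyclic set of contemporaneous edges and a set of lagged edges. The kernel *factorizes* over the graph if each $u_i^{(t)}$ can be drawn, in topological order, from a law that depends only on its parents. Every kernel factorizes over a complete graph, so confounding within a visit is allowed.

Coordinatewise homeomorphisms preserve factorization. If a model is identifiable, the data therefore determine the set of graphs over which $\kappa$ factorizes, up to relabeling. This is the same set one would obtain by observing the phenotypes directly.

The linear DBN is

$$u^{(t)}=W^\top u^{(t)}+\sum_{p=1}^P A^{(p)\top}u^{(t-p)}+\epsilon^{(t)}. \tag{2}$$

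In [1], this equation is imposed on $U_kS_k$. We impose the shared dynamics on $U_k$, the factor that PARAFAC2 treats as invariant. Then $U_kS_k$ has the same graph, with weights $S_k^{-1}WS_k$ and $S_k^{-1}A^{(p)}S_k$. A single kernel on $U_kS_k$ would give every subject the same observed transition law.

**Definition 2 (Rigidity).** A *symmetry* of $\kappa$ is a homeomorphism $\phi$ of $\mathbb R^R$ such that, for all histories,

$$\phi_*\kappa(\cdot\mid w_1,\dots,w_P)=\kappa(\cdot\mid\phi w_1,\dots,\phi w_P).$$

The kernel is *rigid* if every symmetry is a sign matrix $\operatorname{diag}(\pm1,\dots,\pm1)$.

We allow signs because $u\mapsto-u$ is always a symmetry of (2) under centered Gaussian noise.

### 2.3 Calibration Curves

A $C^1$ diffeomorphism $F$ of $\mathbb R$ is *asymptotically affine* if, for some $\nu>0$ and $a^\pm\ne0$,

$$F'(x)=a^\pm+O(|x|^{-1-\nu})\qquad(x\to\pm\infty).$$

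Then $F(x)=a^\pm x+b^\pm+o(1)$, and we call $x\mapsto a^\pm x+b^\pm$ its *asymptotes*. These diffeomorphisms form a group. The asymptotes of a composition are the corresponding compositions of asymptotes.

We write the true calibrations as

$$g_{k,i}=s_{k,i}\,\psi_{k,i}+c_{k,i}, \tag{3}$$

with a *gain* $s_{k,i}>0$, an *offset* $c_{k,i}$, and an increasing asymptotically affine *shape* $\psi_{k,i}$. The tail condition does not restrict the shape on any bounded interval.

## 3 Methodology

Identification has two stages. The dynamics reveal how the states of one subject correspond to those of another. These correspondences then reveal the coordinates.

### 3.1 Recovering the Transfer Maps

The *transfer map* from subject 1 to subject $k$ is $g_kg_1^{-1}$.

**Lemma 1 (Reduction).**

(a) Let $\kappa$ be rigid and let $\mathcal M'$ be equivalent to $\mathcal M$. There are sign matrices $\sigma_k$, each a symmetry of $\kappa$, such that

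$$h\,T_k=(g_k'g_1'^{-1})\,h,\qquad T_k=g_k\sigma_kg_1^{-1}. \tag{4}$$

(b) For any $\kappa$, if a homeomorphism $h$ commutes with all transfer maps, then some equivalent model has mixing map $fh^{-1}$ and the same calibrations.

### 3.2 Recovering the Phenotypes

**Definition 3 (Invariant score).** A *score* is a continuous real function that is not constant on any nonempty open set. A score $H$ is *invariant* under $T$ if

$$H(z)\le H(y)\iff H(Tz)\le H(Ty)\quad\text{for all } z,y.$$

By (4), every coordinate of $h$ is a score invariant under all $T_k$. It therefore suffices to show that each invariant score depends on only one coordinate. When $\kappa$ has no nontrivial symmetry, this gives a description of the phenotypes in terms of the observed laws.

> **Population-level procedure**
>
> 1. For $k=2,3$, find the unique homeomorphism of the image of $f$ that carries the transition law of subject 1 to that of subject $k$.
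> 2. Find the scores that are invariant under both maps.
>
> **Result:** under the hypotheses of Theorem 2(b), these scores are exactly the continuous strictly monotone functions of single phenotypes.

## 4 Theoretical Analysis

We analyze the transfer maps first, then the dynamics, and finally pure rescalings. All proofs are in Appendix A.

### 4.1 Analysis of the Transfer Maps

Let $T$ and $\tilde T$ be coordinatewise maps with increasing, asymptotically affine components. Let $\Gamma$ be the group they generate.

**Definition 4 (General position).** The pair $(T,\tilde T)$ is in *general position* if the following hold.

- **(G1)** For each $i$, the maps $T_i$ and $\tilde T_i$ have no common fixed point.
- **(G2)** For each $i$ and each end of $\mathbb R$, the asymptotes of $T_i$ and $\tilde T_i$ do not commute.
- **(G3)** No asymptotic slope of any $T_i$ is an algebraic integer, and $T_i$ and $T_j$ share no asymptotic slope when $i\neq j$.

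For the transfer maps of three subjects, (G1) says that the three calibration curves of a phenotype never pass through one point. Given (G3), condition (G2) says the same of their asymptotes. Distinct rational slopes that are not integers satisfy (G3).

A *corner* is a choice $e\in\{\pm1\}^R$ of one end in each coordinate. Every element of $\Gamma$ has an affine asymptote at each corner. Lemmas 2–4 assume general position.

**Lemma 2 (Dense translations).** At each corner, the vectors $v$ for which some element of $\Gamma$ has asymptote $z\mapsto z+v$ are dense in $\mathbb R^R$.

This is the step that removes the dependence on $R$. One commutator gives one translation, and its conjugates generate a dense set. We next pass from asymptotes to an open region.

**Lemma 3 (Identification near a corner).** For each corner $e$, there are $\tau_e\in\Gamma$ and an open box $\Omega_e=\prod_iJ_i$, with $J_i$ unbounded toward $e_i\infty$, such that:

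1. $e_i\,\tau_{e,i}^n(x)\to\infty$ for every $x\in J_i$;
2. on $\Omega_e$, every $\Gamma$-invariant score is a strictly monotone function of one coordinate.

Each element of $\Gamma$ acts on all coordinates at once. Nevertheless, every point can be steered into one of these regions.

**Lemma 4 (Simultaneous escape).** For every $z\in\mathbb R^R$, there are $\gamma\in\Gamma$ and a corner $e$ with $\gamma z\in\Omega_e$.

**Theorem 1 (Invariant scores are coordinates).** If $(T,\tilde T)$ is in general position, every score invariant under both maps is a strictly monotone function of one coordinate on all of $\mathbb R^R$.

The maps in (4) may have decreasing components, so we apply Theorem 1 to their squares.

**Lemma 5 (Genericity).** Fix the shapes in (3). For almost all gains and offsets, the pair

$$\big((g_2\sigma_2g_1^{-1})^2,\ (g_3\sigma_3g_1^{-1})^2\big)$$

is in general position for all sign matrices $\sigma_2,\sigma_3$.

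We can now state the main result.

**Theorem 2 (Three subjects suffice).** Let $K\ge3$, let $R$ and $P$ be arbitrary, and let the true calibrations have the form (3).

(a) For every choice of shapes, there is a Lebesgue-null set of gains and offsets outside which the model is identifiable, for every mixing map and every rigid kernel.

(b) If the identity is the only symmetry of $\kappa$, the model is identifiable whenever $(g_2g_1^{-1},g_3g_1^{-1})$ is in general position.

The competing model may have any mixing map, calibrations and kernel allowed in Section 2.1. In particular, its graph may be denser than the true graph.

**Remark (Bounded phenotypes).** For phenotypes with values in $(0,1)$, the tail condition follows from smoothness at the endpoints. Use the chart $x=(1-u)^{-1}-u^{-1}$, in which $1/x$ is a smooth coordinate at each endpoint. Near either end, an increasing $C^3$ diffeomorphism of $[0,1]$ becomes $F(x)=x\,r(1/x)$ with $r\in C^2$ and $r(0)>0$. Hence $F'(x)=r(0)+O(x^{-2})$. Every such curve is therefore admissible, and (G2) and (G3) involve only its first two derivatives at the endpoints.

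**Theorem 3 (Lower bounds).** Let $R\ge2$.

(a) No model with $K\le2$ is identifiable.

(b) Suppose the latent states are independent draws from one smooth positive density, and the calibrations are smooth diffeomorphisms. If $K\le R-1$, the model is not identifiable.

### 4.2 Analysis of the Dynamics

For nonparametric mechanisms, we express genericity through a small random perturbation, in the spirit of prevalence [22]. Fix a dynamic graph and positive $C^1$ conditional densities $q_i(y\mid w)$, where $w$ lists the parents of phenotype $i$. Fix $\varepsilon>0$ and put

$$q_i^\theta=q_i+\sum_{n\ge1}\theta_{i,n}\zeta_{i,n}, \tag{5}$$

with the $\theta_{i,n}$ independent and uniform on $[-1,1]$. The functions $\zeta_{i,n}(y,w)$ are smooth and compactly supported, and they have three properties:

- $\int\zeta_{i,n}(y,w)\,dy=0$ for all $w$;
- $\sum_n|\zeta_{i,n}|\le q_i/2$ and $\sum_n\|\zeta_{i,n}\|_{C^1}\le\varepsilon$;
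- for every point and every neighborhood of it, some $\zeta_{i,n}$ is supported in the neighborhood and is nonzero at the point.

Such a family is obtained by scaling down countably many differences of bump functions. The perturbed kernel factorizes over the same graph.

**Theorem 4 (Rigidity is generic).**

(a) Suppose every phenotype is an endpoint of a lagged edge. Almost surely, the identity is the only symmetry of the kernel given by (5).

(b) Suppose every phenotype has an edge to itself at lag one. Let the noise in (2) be i.i.d. over time, with mean zero, identity covariance, and a positive density of finite Fisher information. Then the kernel is rigid for Lebesgue-almost all edge weights.

### 4.3 Analysis of Pure Rescalings

Classical PARAFAC2 has $g_k=S_k=\operatorname{diag}(s_{k,1},\dots,s_{k,R})$. These maps commute, so they are never in general position. Smooth mixing can compensate for this. Call a model a *smooth rescaling model* if $f$ is a $C^\infty$ embedding and each $g_k$ is a positive diagonal matrix. Define

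$$b_i=\big(\log(s_{k,i}/s_{1,i})\big)_{k=2}^K\in\mathbb R^{K-1}.$$

**Theorem 5 (Exact criterion).** Let $R,K\ge2$. A smooth rescaling model with rigid kernel is identifiable among smooth rescaling models if and only if both of the following hold.

- **(C1)** The convex hull of $b_1,\dots,b_R$ does not contain $0$.
- **(C2)** No $b_i$ is a combination of the other $b_j$ with nonnegative integer coefficients.

In that case, $h$ is a scaled permutation matrix. If the $\log s_{k,i}$ are i.i.d. with a symmetric density, the criterion holds with probability

$$2^{-(R-1)}\sum_{l=0}^{K-2}\binom{R-1}{l}. \tag{6}$$

Thus two subjects suffice in this smaller class if one has the larger scale in every phenotype and (C2) holds. For random scales, fix $\delta>0$ and let $R\to\infty$. Then (6) tends to $0$ when $K\le(\tfrac12-\delta)R$ and to $1$ when $K\ge(\tfrac12+\delta)R$.

## 5 Application

Theorems 2 and 4(b) apply to the linear Gaussian dynamics used in [1], provided each phenotype depends on its own previous value. For almost all edge weights, gains and offsets, three subjects determine the phenotypes and the graphs over which their kernel factorizes.

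In a clinical database, however, each patient has a separate calibration and only one finite record. To describe this, define a *population model* by $f$, $\kappa$, and a law for the patients. Each patient independently draws three things: a calibration, a stationary ergodic trajectory with kernel $\kappa$, and a finite record length whose distribution has unbounded support. Only the law of a random record is observed.

**Corollary 1 (Irregular records).** Suppose that $\kappa$ is rigid, the calibrations have the form (3), and the gains and offsets have a joint density conditional on the shapes. Then every population model with the same image and the same law of a record has the same phenotypes, in the sense of Definition 1.

## 6 Discussion and Conclusion

The two ingredients of CaRTeD play complementary roles in identification. Shared dynamics determine the maps between subjects, and the coordinatewise form of those maps determines the phenotypes. Under the stated generic conditions, three subjects suffice in every dimension. Purely proportional subject effects are an exceptional case and usually require more subjects.

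The results have limits. They concern exact population laws and give neither convergence rates nor an efficient estimator. The proof of Theorem 2 uses the calibrations near the ends of the latent range, where data are scarce. The observations are continuous and noiseless, and the dynamics must be shared exactly. Graphs that admit the same factorizations are not distinguished. Finally, Corollary 1 does not cover populations whose record lengths are bounded.

## References

[1] J. Chen, M. Zhao, M. Reisi Gahrooei, X. Yue. Toward temporal causal representation learning with tensor decomposition. arXiv:2507.14126, 2025.

[2] R. A. Harshman. PARAFAC2: Mathematical and technical notes. *UCLA Working Papers in Phonetics* 22, 1972.

[3] R. A. Harshman, M. E. Lundy. Uniqueness proof for a family of models sharing features of Tucker's three-mode factor analysis and PARAFAC/CANDECOMP. *Psychometrika* 61, 1996.

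[4] J. M. F. ten Berge, H. A. L. Kiers. Some uniqueness results for PARAFAC2. *Psychometrika* 61, 1996.

[5] D. Xu, L. Parkkonen, S. Magliacane, A. Hyvärinen. Identifying dependent components from multi-domain linear mixtures. arXiv:2610.28330, 2026.

[6] A. Hyvärinen, P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks* 12, 1999.

[7] A. Hyvärinen, H. Sasaki, R. E. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*, 2019.

[8] J. von Kügelgen et al. Extrapolation guarantees for perturbation modeling under the additive latent shift assumption. arXiv:2504.18522.

[9] I. Lee, T. Jin, B. Aragam. Beyond identifiability: Learning causal representations with few environments and finite samples. arXiv:2603.25796, 2026.

[10] Logarithmic interventions suffice for nonlinear causal representation learning. arXiv:2612.07642, 2026.

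[11] P. Lippe et al. Causal representation learning for instantaneous and temporal effects in interactive systems. *ICLR*, 2023.

[12] Z. Li et al. On the identification of temporal causal representation with instantaneous dependence. *ICLR*, 2025.

[13] T. Yamada, H. Morioka, Y. Kawahara. Causal representation learning with instantaneous and lagged relations via nonstationarity. arXiv:2610.03452, 2026.

[14] Y. Wang, W. Wang, H. Li, M. Gong, K. Zhang. Disentangling continuous-time latent dynamics: Identifiability of latent SDEs via diffusion shifts. arXiv:2606.28228, 2026.

[15] K. Ahuja, J. Hartford, Y. Bengio. Properties from mechanisms: An equivariance perspective on identifiable representation learning. *ICLR*, 2022.

[16] G. Szekeres. Regular iteration of real and complex functions. *Acta Math.* 100, 1958.

[17] I. Nakai. Separatrices for non solvable dynamics on $(\mathbb C,0)$. *Ann. Inst. Fourier* 44, 1994.

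[18] D. Blackwell, M. A. Girshick. *Theory of Games and Statistical Decisions*. Wiley, 1954.

[19] C. d'Aspremont, L. Gevers. Equity and the informational basis of collective choice. *Rev. Econ. Stud.* 44, 1977.

[20] S. Sternberg. Local contractions and a theorem of Poincaré. *Amer. J. Math.* 79, 1957.

[21] N. Kopell. Commuting diffeomorphisms. *Proc. Sympos. Pure Math.* 14, 1970.

[22] B. R. Hunt, T. Sauer, J. A. Yorke. Prevalence: A translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* 27, 1992.

[23] J. G. Wendel. A problem in geometric probability. *Math. Scand.* 11, 1962.

## A Proof

### A.1 Proof of Lemma 1

(a) Put $\phi_k=g_k'^{-1}hg_k$. Applied to each state, this map carries the law of the first $P+1$ latent states of subject $k$ in $\mathcal M$ to the corresponding law in $\mathcal M'$. Hence

$$(\phi_k)_*\kappa(\cdot\mid w)=\kappa'(\cdot\mid\phi_kw)$$

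for almost every history $w$. These histories are dense, so weak continuity gives the identity for all $w$.

It follows that $\sigma_k=\phi_k^{-1}\phi_1$ is a symmetry of $\kappa$, and hence a sign matrix. Finally,

$$hg_k\sigma_k=g_k'\phi_1=g_k'g_1'^{-1}hg_1,$$

which is (4).

(b) The commutation hypothesis says that $\phi=g_k^{-1}hg_k$ does not depend on $k$. The processes $\phi(u_k^{(t)})$ therefore share a kernel, which is again weakly continuous with full support. Since $(fh^{-1})g_k\phi=fg_k$, they produce the same observations. ∎

### A.2 Proof of Lemma 2

Let $\Lambda$ be the group of such vectors. Let $D$ be the diagonal matrix of slopes of $T$ at the corner. Conjugating by $T^{\pm1}$ shows that $D\Lambda=\Lambda$.

The asymptote of the commutator of $T$ and $\tilde T$ is translation by some $v$. By (G2), every $v_i$ is nonzero. The entries of $D$ are distinct, so $v,Dv,\dots,D^{R-1}v$ span $\mathbb R^R$ by the Vandermonde determinant.

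The closure $\overline\Lambda$ is a closed subgroup of $\mathbb R^R$. Its identity component is therefore a linear subspace $E$, and $\overline\Lambda/E$ is discrete. Since $\Lambda$ spans $\mathbb R^R$, this quotient is a full lattice in $\mathbb R^R/E$.

Both $E$ and the lattice are preserved by $D$. If $E\ne\mathbb R^R$, then $D$ acts on the quotient by an integer matrix in a lattice basis. Some entry of $D$ is then an algebraic integer, contrary to (G3). ∎

### A.3 Proof of Lemma 3

Reflecting coordinates preserves general position, so assume $e=(1,\dots,1)$. By Lemma 2, choose $\tau\in\Gamma$ whose asymptote is translation by a vector $v$ with all $v_i>0$.

Let $J_i=(p_i,\infty)$, with $p_i\ge-\infty$, be the largest such interval on which $\tau_i(x)>x$. Then $\tau_i$ maps $J_i$ onto itself, and $\tau_i^n(x)\to\infty$ on $J_i$. This proves statement 1. Put $\Omega=\prod_iJ_i$.

*Step 1: a chart in which $\tau$ is a translation.* For large $x$, we have $\tau_i(x)\ge x+v_i/2$ and $\tau_i'(x)=1+O(x^{-1-\nu})$. Therefore

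$$\sum_{n\ge0}\big|\log\tau_i'(\tau_i^nx)\big|=O(x^{-\nu}).$$

Any compact subset of $J_i$ reaches this range after finitely many iterations. By the chain rule, $(\tau_i^n)'$ converges locally uniformly on $J_i$ to a positive continuous function that tends to $1$ at infinity.

Fix $x_0\in J_i$ and define

$$\xi_i(x)=\lim_{n\to\infty}\big(\tau_i^n(x)-\tau_i^n(x_0)\big).$$

Then $\xi_i'>0$, $\xi_i'(x)\to1$ as $x\to\infty$, and $\xi_i(\tau_ix)=\xi_i(x)+v_i$. The image of $\xi_i$ is an interval invariant under translation by $\pm v_i$, so it is $\mathbb R$. Thus $\xi=(\xi_i)_i$ is a homeomorphism from $\Omega$ onto $\mathbb R^R$.

*Step 2: all translations preserve the ordering.* Let $\gamma\in\Gamma$ have asymptote $z\mapsto z+w$, and let $z\in\Omega$. For large $n$, the point $\gamma\tau^nz$ lies in $\Omega$, and

$$\xi(\tau^{-n}\gamma\tau^nz)-\xi(z)=\xi(\gamma\tau^nz)-\xi(\tau^nz)\longrightarrow w.$$

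Let $H$ be a $\Gamma$-invariant score and put $G=H\xi^{-1}$. Passing to the limit gives

$$G(x)\le G(y)\ \Longrightarrow\ G(x+w)\le G(y+w). \tag{7}$$

By Lemma 2 and continuity, (7) holds for all $w\in\mathbb R^R$. Applying it with $-w$ shows that it is an equivalence.

*Step 3: the ordering is linear.* Let $C=\{w:G(0)\le G(w)\}$. By (7), $G(x)\le G(y)$ exactly when $y-x\in C$. The set $C$ is closed, is stable under addition, and satisfies $C\cup(-C)=\mathbb R^R$.

If $w/n\notin C$, then $G(0)>G(w/n)>\dots>G(w)$, so $w\notin C$. Hence $C$ is stable under positive rational multiples, and so it is a closed convex cone.

Since $G$ is not constant, $C\ne\mathbb R^R$. Thus $C\subseteq\{w:a^\top w\ge0\}$ for some $a\ne0$. If $a^\top w>0$, then $-w\notin C$, so $w\in C$. As $C$ is closed, it equals this half-space, and

$$G(x)\le G(y)\iff a^\top x\le a^\top y.$$

*Step 4: $a$ lies on a coordinate axis.* Let $a^\top w=0$, and let all coordinates of $x$ tend to infinity. The map $F=\xi T\xi^{-1}$ is eventually defined at $x$ and $x+w$.

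Since $G(x)=G(x+w)$, invariance under $T$ gives $a^\top\big(F(x+w)-F(x)\big)=0$. Since $\xi_i'\to1$, the difference $F(x+w)-F(x)$ tends to $Dw$, with $D$ as in A.2. So $D$ preserves $a^\perp$, and $a$ is an eigenvector of $D$. The entries of $D$ are distinct, so $a$ has exactly one nonzero coordinate. This proves statement 2. ∎

### A.4 Proof of Lemma 4

We prove the following by induction on $j$: there are signs $e_1,\dots,e_j$ and a sequence $\gamma_n\in\Gamma$ such that $e_i(\gamma_nz)_i\to\infty$ for all $i\le j$. The case $j=0$ is empty, and the case $j=R$ gives the lemma.

Assume the claim for $j-1$. Complete $e_1,\dots,e_{j-1}$ arbitrarily to a corner, and take the element $\tau$ and intervals $J_i$ that Lemma 3 gives for it. Some $y\in\Gamma z$ has $y_i\in J_i$ for all $i<j$. Hence $e_i\tau_i^n(y_i)\to\infty$ for these $i$.

The sequence $\tau_j^n(y_j)$ is monotone. If it diverges, let $e_j$ be its direction, and the claim follows.

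Otherwise it converges to some $q\in\mathbb R$. The orbit of $q$ under the $j$-th components of $\Gamma$ is unbounded above, because a finite supremum would be a common fixed point, contrary to (G1). For each integer $m$, choose $\delta\in\Gamma$ with $\delta_j(q)>m$. For large $n$, the point $y'=\delta\tau^ny$ satisfies $y'_j>m$ and $e_iy'_i>m$ for all $i<j$. Letting $m\to\infty$ proves the claim with $e_j=1$. ∎

### A.5 Proof of Theorem 1

Let $H$ be a score invariant under both maps, and hence under $\Gamma$. By Lemma 4, the open boxes $\gamma^{-1}\Omega_e$ cover $\mathbb R^R$. Each $\gamma$ is coordinatewise increasing. By invariance and Lemma 3, $H$ is a strictly monotone function of one coordinate on each box.

The coordinate and the direction of monotonicity agree on overlapping boxes. By connectedness, they are the same everywhere. Call the coordinate $i$. Then $H$ is locally constant, and hence constant, on every hyperplane $\{z_i=c\}$. The resulting function of $z_i$ is locally strictly monotone in one fixed direction, so it is strictly monotone. ∎

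### A.6 Proof of Lemma 5

There are finitely many choices of signs, so fix one. Also fix $g_1$. In coordinate $i$, whose index we suppress,

$$T_k=g_k\sigma_kg_1^{-1}=s_kF_k+c_k\qquad(k=2,3).$$

Here $F_k$ is monotone and asymptotically affine, and it does not depend on $(s_k,c_k)$. The squares $T_k^2$ are increasing. We check each condition and use Fubini's theorem.

*(G3).* Each asymptotic slope of $T_2^2$ is $s_2^2$ times a positive constant. Different coordinates have separate gains, and the algebraic integers are countable. So (G3) holds almost everywhere.

*(G2).* Fix $(s_2,c_2)$ satisfying (G3), and fix an end. The asymptote of $T_2^2$ has slope different from $1$, so it has a unique fixed point $x^*$. Any map commuting with it fixes $x^*$.

The asymptote of $T_3^2$ sends $x^*$ to

$$s_3a'\big(s_3(ax^*+b)+c_3\big)+s_3b'+c_3,$$

where $ax+b$ and $a'x+b'$ are asymptotes of $F_3$. This is a nonconstant polynomial in $(s_3,c_3)$, so it equals $x^*$ only on a null set.

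*(G1).* A point $x$ is fixed by the square of $sF+c$ in two cases. Either $c=x-sF(x)$, or there is $y\ne x$ with

$$sF(x)+c=y,\qquad sF(y)+c=x.$$

Since $F(x)\ne F(y)$, these two equations determine $(s,c)=\Psi(x,y)$, where $\Psi$ is $C^1$ on $\{x\ne y\}$.

Sard's theorem holds for $C^1$ maps between spaces of equal dimension. Apply it to $x\mapsto x-sF(x)$ and to $\Psi$. Regular values have discrete preimages, so $T_2^2$ has countably many fixed points for almost all $(s_2,c_2)$.

For each such point $x$, the parameters $(s_3,c_3)$ with $T_3^2x=x$ lie on a line or on the $C^1$ curve $\Psi(x,\cdot)$ associated with $F_3$. A countable union of these sets is null. ∎

### A.7 Proof of Theorem 2

Let $\mathcal M'$ be equivalent to $\mathcal M$. Since $h$ is an open map, each component $h_j$ is a score. The maps $g_k'g_1'^{-1}$ are coordinatewise increasing. By (4), each $h_j$ is therefore invariant under $T_2$ and $T_3$, and under their squares.

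For (a), exclude the null set of Lemma 5, which depends only on the shapes, and apply Theorem 1 to the squares. For (b), we have $\sigma_2=\sigma_3=I$, and Theorem 1 applies directly.

In both cases, $h_j(z)=\eta_j(z_{\pi(j)})$ with $\eta_j$ continuous and strictly monotone. Since $h$ is bijective, $\pi$ is a permutation and each $\eta_j$ is onto. ∎

### A.8 Proof of Theorem 3

(a) By Lemma 1(b), it suffices to find a homeomorphism that commutes with $T=g_2g_1^{-1}$ and is not of the form in Definition 1. This is immediate if $K=1$ or $T$ is the identity.

Otherwise, choose $i$ and a compact interval $I$ of positive length whose iterates $T_i^nI$, $n\in\mathbb Z$, are disjoint. Choose a homeomorphism $\chi$ that changes only $z_i$, is the identity outside the slab $\{z_i\in I\}$, and whose $i$-th component depends on both $z_i$ and another coordinate. Define $h=T^n\chi T^{-n}$ on the slab $\{z_i\in T_i^nI\}$, and let $h$ be the identity elsewhere.

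Then $h$ is a bijection commuting with $T$. The slabs can accumulate only at hyperplanes where $z_i$ is fixed by $T_i$, and their widths tend to zero there. The maps $h$ and $h^{-1}$ move each point by at most the width of its slab, so both are continuous. The component $h_i$ depends on two coordinates, as required.

(b) Let $\mu_k$ be the law of $g_k(u_k^{(t)})$. The map $r=(d\mu_k/d\mu_1)_{k=2}^K$ is smooth and has rank at most $R-2$. On an open set where its rank is constant, choose local coordinates $y$ in which $r$ does not depend on $y_1$ or $y_2$.

Let $\rho$ be the density of $\mu_1$ in these coordinates, and let $\chi\ne0$ be a bump function supported in the chart. The vector field

$$\rho^{-1}(\partial_2\chi,\,-\partial_1\chi,\,0,\dots,0)$$

preserves $\mu_1$ and $r$, and hence every $\mu_k$.

Let $h$ be a time map of its flow other than the identity. Replacing $f$ by $fh^{-1}$ gives an equivalent model. For $R\ge2$, the only compactly supported map of the form in Definition 1 is the identity. So the model is not identifiable. ∎

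### A.9 Proof of Theorem 4

In both parts we use only constant histories $(u,\dots,u)$.

**(a)** Let $\ell(u,u')$ be the log-density of the next state $u'$ given such a history. A symmetry $\phi$ preserves likelihood ratios. Thus $\ell(u,u')-\ell(\phi u,\phi u')$ does not depend on $u$. For any two values of $u$, this holds for almost every $u'$, and then for every $u'$ by continuity.

Suppose $\phi(u)_i\ne u_i$ for some $u$ and $i$. Put $N=2R+2$. Choose $u^1,\dots,u^N$ near $u$ that are pairwise distinct in every coordinate, and set $y^a=\phi(u^a)$. If the points are close enough to $u$, the sets $\{u_i^a\}_a$ and $\{y_i^a\}_a$ are disjoint. There are numbers $c_b$ with

$$\ell(u^a,u^b)-\ell(y^a,y^b)=c_b,\qquad 1\le a,b\le N. \tag{8}$$

Let $O_i\subset\mathbb R^{(2R+1)N}$ be the open set of all $\omega=(u^a,y^a,c_a)_a$ with these distinctness and disjointness properties. It suffices to show that, almost surely, (8) has no solution in $O_i$.

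Choose a lagged edge with endpoint $i$, and let $j$ be its head. The argument of $q_j^\theta$ at the pair $(u^a,u^b)$ contains a coordinate of $u^a$ and a coordinate of $u^b$, at least one of which is the $i$-th. These $N^2$ arguments are therefore distinct. They also differ from the arguments at all pairs $(y^a,y^b)$.

Fix a point of $O_i$. Choose $N^2$ functions $\zeta_{j,n}$, one for each pair $(u^a,u^b)$, that are nonzero at the corresponding argument and vanish near all the other arguments. These properties persist on a neighborhood of the chosen point.

Condition on all remaining coefficients $\theta$. Each equation in (8) then involves exactly one selected coefficient and determines it as a $C^1$ function of $\omega$. Since $N^2>(2R+1)N$, the image of this $C^1$ map is null in $\mathbb R^{N^2}$. By Fubini's theorem, a solution in the neighborhood has probability zero. Countably many such neighborhoods cover the sets $O_i$, which proves (a).

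**(b)** Put

$$M=(I-W^\top)^{-1},\qquad B=M\sum_pA^{(p)\top},\qquad \Sigma=MM^\top.$$

Given a constant history $u$, the next state is $Bu+M\epsilon$. For almost all weights, $B$ and $B-I$ are invertible.

*Symmetries are linear.* Let $d(v)$ be the Hellinger distance between the laws at $u$ and $u+v$. It does not depend on $u$. Finite Fisher information means that the square root of the noise density lies in the Sobolev space $H^1$. Since $B$ is invertible, it follows that $d(v)=(1+o(1))\|v\|_*$ as $v\to0$, for some Euclidean norm $\|\cdot\|_*$.

A symmetry $\phi$ preserves Hellinger distances. Hence, at every $u$,

$$\|\phi(u+v)-\phi(u)\|_*/\|v\|_*\to1\qquad(v\to0).$$

Applying this along segments shows that $\phi$ is $1$-Lipschitz. The same holds for $\phi^{-1}$. So $\phi$ is an isometry, and $\phi(u)=Lu+c$.

Comparing means gives $LB=BL$ and $(B-I)c=0$, so $c=0$. Comparing covariances gives $L\Sigma L^\top=\Sigma$. Consequently, $L$ commutes with both $B$ and $B^*=\Sigma B^\top\Sigma^{-1}$.

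*The commutant is generically as small as possible.* Let the graph have $m$ connected components when directions and lags are ignored. Matrices that are scalar on each component commute with $B$ and $B^*$. We claim that, for almost all weights, no other matrices do.

Because $W$ is nilpotent, $B$ and $B^*$ are polynomial in the weights. It therefore suffices to find one choice of weights for which the commutant has dimension at most $m$.

Give the lag-one self-edges distinct nonzero weights, forming a diagonal matrix $\Lambda$. Choose a spanning forest, using one edge for each adjacent pair. Give these edges weight $\delta$ and all remaining edges weight zero. Write $W^\top=\delta X$ and $\sum_pA^{(p)\top}=\Lambda+\delta Y$. Expansion gives

$$B=\Lambda+O(\delta),\qquad B^*-B=\delta(Z^\top-Z)+O(\delta^2),\qquad Z=Y+\Lambda X.$$

The matrix $Z^\top-Z$ is nonzero at every forest edge. For small $\delta\neq0$, the matrix $B$ has simple spectrum and an eigenbasis $I+O(\delta)$. In this basis, $B^*-B$ is still nonzero at every forest edge.

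A matrix commuting with $B$ is diagonal in this basis. If it also commutes with $B^*$, its diagonal entries agree along the forest. This proves the claim.

Thus $L$ is scalar on each component, and $L\Sigma L^\top=\Sigma$ forces each scalar to be $\pm1$. ∎

### A.10 Proof of Theorem 5

Write $D_k=S_kS_1^{-1}$.

*Sufficiency.* For an equivalent smooth rescaling model, $h$ is a $C^\infty$ diffeomorphism. Squaring (4) gives $hD_k^2=D_k'^2h$.

By (C1) and strict separation, there is an integer vector $n=(n_k)_{k=2}^K$ with $n^\top b_i<0$ for all $i$. Then $D=\prod_kD_k^{2n_k}$ is a contraction, and $hD=D'h$ for a linear map $D'$. Every forward orbit of $D'$ converges to $h(0)$. The orbit of $0$ shows that $h(0)=0$.

Let $L$ be the derivative of $h$ at $0$. Then $LD_k^2=D_k'^2L$, so $r(z)=L^{-1}h(z)-z$ satisfies $rD_k^2=D_k^2r$.

A monomial $z^\alpha$ can therefore occur in the Taylor series of $r_i$ only if $\sum_j\alpha_jb_j=b_i$. For $|\alpha|\ge2$, this contradicts (C1) when $\alpha_i\ge1$, and it contradicts (C2) when $\alpha_i=0$. So $r$ vanishes to infinite order at $0$.

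For fixed $z$, any $N$, and all large $m$,

$$\|r(z)\|=\|D^{-m}r(D^mz)\|\le C_N\big(\|D^{-1}\|\,\|D\|^N\big)^m\|z\|^N.$$

Choose $N$ with $\|D^{-1}\|\,\|D\|^N<1$ and let $m\to\infty$. This gives $r=0$, so $h=L$.

If $L_{ji}\ne0$, then $b_j'=b_i$. The $b_i$ are distinct by (C2), so each row of $L$ has one nonzero entry. As $L$ is invertible, it is a scaled permutation matrix.

*Necessity.* Suppose (C1) fails. Then $\sum_i\alpha_ib_i=0$ for some nonzero $\alpha\ge0$. The function

$$Q(z)=\prod_{i:\,\alpha_i>0}|z_i|^{\alpha_i}$$

is invariant under every $D_k$. Choose $\beta\ne0$ with $\alpha^\top\beta=0$, and a smooth bump function $\chi\ne0$ supported in $(1,2)$. Define

$$h(z)_i=z_i\exp\big(\beta_i\,\chi(Q(z))\big).$$

This map is smooth, since $\chi(Q)$ vanishes near $\{Q=0\}$. It preserves $Q$, so replacing $\beta$ by $-\beta$ gives its inverse. It commutes with every $D_k$. If $\beta_i\ne0$, then $\alpha_j>0$ for some $j\ne i$, so $h_i$ depends on both $z_i$ and $z_j$.

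Suppose instead that (C1) holds and (C2) fails. Then $b_i=\sum_{j\ne i}\alpha_jb_j$ for nonnegative integers $\alpha_j$, not all zero. Let $h$ add $\prod_{j\ne i}z_j^{\alpha_j}$ to $z_i$ and fix the other coordinates. This diffeomorphism commutes with every $D_k$, and $h_i$ depends on at least two coordinates.

In either case, Lemma 1(b) gives an equivalent smooth rescaling model that violates Definition 1.

*Random scales.* The vectors $b_i$ are i.i.d. with a density symmetric about $0$. Condition (C2) excludes countably many null sets. Wendel's theorem [23] states that $R$ such points in $\mathbb R^d$ lie in a common open half-space through the origin with probability $2^{-(R-1)}\sum_{l<d}\binom{R-1}{l}$. This event is (C1), and $d=K-1$ gives (6). ∎

### A.11 Proof of Corollary 1

Record lengths are unbounded and independent of everything else. The law of a record therefore determines the law of the first $n$ visits for every $n$. It thus determines the law of the infinite observed sequence.

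Let $\lambda_g$ be the law of $P+1$ consecutive visits under calibration $g$. By the ergodic theorem, $\lambda_g$ is almost surely the weak limit of the empirical laws of the windows of that sequence. Hence the random measure $\lambda_g$ has the same distribution in the two population models. For almost every true calibration $g$, some competing calibration $g'$ therefore satisfies $\lambda_g=\lambda'_{g'}$.

Draw three calibrations independently and condition on their shapes. For almost every choice of shapes, the gains and offsets for which all three have such a match form a set of positive Lebesgue measure. Choose a point of this set outside the null set of Theorem 2(a). The two resulting three-subject models are equivalent, so $f'^{-1}f$ has the form in Definition 1. ∎
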